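\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\title{A Short Proof of Universal Approximation for\\ Hierarchical RBF-KAN and RBF-SKAN Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this manuscript, we give a two-step proof of the theorem of Xia and Shen that hierarchical Kolmogorov--Arnold networks with Gaussian radial basis functions (hierarchical RBF-KANs) are universal approximators. First, a linear combination of the Gaussians $e^{-(t-j/2)^2}$, $j\ge0$, is $e^{-t^2}$ times a polynomial in $e^t$, so the Weierstrass theorem applies directly. Second, approximating the outer functions before the inner ones reduces the error analysis to one triangle inequality. The resulting network has a single block, and its scales and centers are fixed in advance. Combined with Jackson's inequality, the same identity improves the rate for Lipschitz components from $\mathcal{O}(N^{-1/10})$ to $\mathcal{O}(N^{-1})$. A separate elementary argument covers every continuous target without invoking the Kolmogorov--Arnold theorem. We also recover the Wasserstein-2 approximation theorem for the stochastic architecture (hierarchical RBF-SKAN) under weaker assumptions.
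\end{abstract}

\paragraph{Highlights}
\begin{itemize}
\item Universality of the hierarchical RBF-KAN follows from one algebraic identity and the Weierstrass theorem on an interval.
\item The scales and centers need not be trained, and the convergence rate for Lipschitz components is at least $\mathcal{O}(N^{-1})$.
\item Approximating from the outside in also yields the random field theorem, with no transport diffeomorphism.
\end{itemize}

\section{Introduction}

Networks built from radial basis functions (RBFs) are among the oldest models known to be universal approximators. For one hidden layer, this was shown by mollification \citep{park1991} and, for Gaussians of varying widths, by the Stone--Weierstrass theorem \citep{girosi1990,hartman1990}. Kolmogorov--Arnold networks (KANs) \citep{liu2024} instead compose sums of univariate functions, following the superposition theorem of \citet{kolmogorov1957}. The idea of deriving universality by substituting univariate approximants into such superpositions goes back at least to \citet{kurkova1992}.

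On the theoretical side, two recent works treat KANs with Gaussian activations. \citet{xia2026} introduced the hierarchical RBF-KAN, and their main theorem states that it uniformly approximates any function with a Kolmogorov--Arnold representation. Their proof extends each univariate component to the line, mollifies it twice, discretizes a convolution on Clenshaw--Curtis points, and bounds the quadrature and tail errors. The closest earlier work, and the shortest earlier argument we know, is that of \citet[Theorem~4.5]{chiu2026}. It combines the Kolmogorov--Arnold theorem with the density theorem for non-polynomial activations \citep{leshno1993,pinkus1999}, so the approximation itself takes place inside the cited results. It allows each Gaussian its own scale and gives no rate.

In this work, we replace both univariate arguments by the identity
\begin{equation}
e^{-(t-j/2)^2}=e^{-j^2/4}\,e^{-t^2}\,(e^t)^j,\qquad j=0,1,2,\ldots
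\label{identity}
\end{equation}
This link between equally spaced Gaussians and polynomials is known: \citet{platte2005} used it to analyze RBF interpolation. The completeness of translates of a single Gaussian is also classical \citep{zalik1978,calcaterra2008}. Our contribution is to show that Eq.~\eqref{identity} removes nearly all of the analysis from the RBF-KAN theorem while strengthening its conclusion.

We obtain the following results.
\begin{itemize}
\item We prove the main theorem of \citet{xia2026}, their Theorem~2.1, in two short steps, keeping one block and $2d+1$ hidden nodes. The only approximation result used is the Weierstrass theorem on an interval, whose proof we also include.
\item We extend the result to all continuous functions without the Kolmogorov--Arnold theorem, and we sharpen the quantitative estimate. Neither addition is needed for the main proof.
\item We deduce the random field theorem of \citet{xia2026}, their Theorem~2.2, for arbitrary laws on $[0,1]^n$ that depend continuously on the input.
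\end{itemize}

Section~\ref{section2} describes the architectures and states the results. Section~\ref{section3} compares the proof with the existing ones, and Section~\ref{section4} concludes. The complete proof of the main theorem is Appendix~\ref{proof1}; the other appendices prove the supplementary results.

\section{Universal approximation ability of the hierarchical RBF-KAN and hierarchical RBF-SKAN}
\label{section2}

In this section, we write out the two architectures of \citet{xia2026} in formulas and state their approximation properties. Throughout, $\Omega=[-1,1]^d$, $B(t)\coloneqq e^{-t^2}$, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm.

\subsection{Approximation of multivariate deterministic functions by the hierarchical RBF-KAN}

A single-block hierarchical RBF-KAN with $\ell$ Gaussians per node computes
\begin{equation}
\hat u(\bm x)=\sum_{q=0}^{2d}\sum_{j=0}^{\ell-1}\alpha^2_{q,j}\,
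B\Big(\frac{\hat S_q(\bm x)-c^2_{q,j}}{\beta^2_q}\Big),
\qquad
\hat S_q(\bm x)=b_q+\sum_{p=1}^{d}\sum_{j=0}^{\ell-1}\alpha^1_{q,p,j}\,
B\Big(\frac{x_p-c^1_{p,j}}{\beta^1_p}\Big).
\label{network}
\end{equation}
A block with $n$ outputs has $2d+1$ hidden nodes $\hat S_q$ for each output, all fed by the same first layer of Gaussians. The architecture also permits further blocks and residual connections, which we do not need.

Let $\cK$ be the set of functions on $\Omega$ that admit a Kolmogorov--Arnold representation
\begin{equation}
u(\bm x)=\sum_{q=0}^{2d}\Phi_q\big(S_q(\bm x)\big),
\qquad
S_q(\bm x)=\sum_{p=1}^d\phi_{q,p}(x_p),
\label{KA}
\end{equation}
with continuous $\phi_{q,p}:[-1,1]\to\R$ and $\Phi_q:\R\to\R$. We approximate these components from the spaces
\[
\cG_N\coloneqq\operatorname{span}\{B(t-j/2):0\le j\le N\},
\qquad
\cG\coloneqq\bigcup_{N\ge0}\cG_N .
\]
For any $\hat\phi_{q,p},\hat\Phi_q\in\cG$, the function
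\begin{equation}
\hat u(\bm x)=\sum_{q=0}^{2d}\hat\Phi_q\big(\hat S_q(\bm x)\big),
\qquad
\hat S_q(\bm x)=\sum_{p=1}^d\hat\phi_{q,p}(x_p),
\label{fixedgrid}
\end{equation}
has the form of Eq.~\eqref{network} for large enough $\ell$, with scales $1$, centers $j/2$, and biases $0$. We call it a \emph{fixed-grid network}. Since $B'$ is bounded, the elements of $\cG$ are Lipschitz on all of $\R$, and fixed-grid networks are Lipschitz on all of $\R^d$.

\begin{theorem}
\label{theorem1}
For every $u\in\cK$ and $c>0$, some single-block hierarchical RBF-KAN $\hat u$ satisfies
\[
\|u-\hat u\|_\infty\le c .
\]
Moreover, $\hat u$ can be taken to be a fixed-grid network.
\end{theorem}

The first assertion is Theorem~2.1 of \citet{xia2026}. Both assertions are proved in Appendix~\ref{proof1}.

The Kolmogorov--Arnold theorem says that $\cK=C(\Omega)$. To approximate every continuous function, however, the following weaker fact suffices. We prove it directly in Appendix~\ref{proof_dense}.

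\begin{proposition}
\label{dense}
The set $\cK$ is dense in $C(\Omega)$.
\end{proposition}

We now relate the error to the number of neurons. For a univariate function $f$, write
\[
\delta_f(h)\coloneqq\sup_{|t-t'|\le h}|f(t)-f(t')|,
\]
and put $\delta_\phi\coloneqq\max_{q,p}\delta_{\phi_{q,p}}$ and $\delta_\Phi\coloneqq\max_q\delta_{\Phi_q}$. Each $\Phi_q$ can be made bounded and uniformly continuous, without changing $u$, by continuing it as a constant on either side of $S_q(\Omega)$.

\begin{proposition}
\label{rate}
Let $u$ be given by Eq.~\eqref{KA}, with $|\phi_{q,p}|,|\Phi_q|\le M$ for some $M>0$. For $N\ge1$, set
\[
C\coloneqq48e,\qquad
\eta\coloneqq C\big(\delta_\phi(1/N)+M/N\big),\qquad
a\coloneqq d(M+\eta).
\]
Then some single-block hierarchical RBF-KAN with $\ell=N+1$ satisfies
\begin{equation}
\|u-\hat u\|_\infty\le(2d+1)\big(\delta_\Phi(d\eta)+C\,\delta_\Phi(a/N)+CM/N\big).
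\label{rate_bound}
\end{equation}
If all $\phi_{q,p}$ and $\Phi_q$ are also $M$-Lipschitz, the right-hand side is at most $C'd^2M(M+1)/N$, where $C'$ is an absolute constant.
\end{proposition}

The proof is in Appendix~\ref{proof_rate}. For components with bounded first derivatives, the rate stated by \citet{xia2026} is $\mathcal{O}(N^{-1/10})$. The order $d^2/N$ above matches the one obtained with linear splines by \citet{lai2021}. As in those works, the Lipschitz assumption is a real restriction on $u$.

The vector-valued case follows at once.

\begin{corollary}
\label{col1}
For every continuous $\bm u:\Omega\to\R^n$ and $c>0$, there is a fixed-grid network $\hat{\bm u}$ with $n$ outputs such that $\max_i\|u_i-\hat u_i\|_\infty\le c$.
\end{corollary}

\begin{proof}
By Proposition~\ref{dense} and Theorem~\ref{theorem1}, each $u_i$ is within $c$ of a fixed-grid network. After padding with zero coefficients, these $n$ networks have the same first layer of Gaussians, so together they form one block.
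\end{proof}

\subsection{Approximation of random field models by the hierarchical RBF-SKAN}

A hierarchical RBF-SKAN with deterministic scales consists of two hierarchical RBF-KANs, $\bm g$ and $\bm H$. Its output is
\begin{equation}
\hat{\bm y}_{\bm x}=\bm H\Big(\big(g_i(\bm x)\,w_{i,k}\big)_{i,k}\Big)\in\R^n ,
\label{skan}
\end{equation}
where $i$ runs over the outputs of $\bm g$ and $k=1,\ldots,n$. The $w_{i,k}$ are uniform on $(0,1)$ and independent of each other and of $\bm x$. We denote the law of $\hat{\bm y}_{\bm x}$ by $\hat f_{\bm x}$, and the law of the target random field at $\bm x$ by $f_{\bm x}$.

\begin{definition}
For laws $f,\hat f$ on $\R^n$ with finite second moments, $W_2(f,\hat f)$ is the infimum of $(\E\|\bm y-\hat{\bm y}\|^2)^{1/2}$ over all jointly distributed pairs with $\bm y\sim f$ and $\hat{\bm y}\sim\hat f$.
\end{definition}

\begin{assumption}
\label{assumption}
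Each $f_{\bm x}$ is supported in $[0,1]^n$, and $\bm x\mapsto f_{\bm x}$ is continuous on $\Omega$ in the metric $W_2$.
\end{assumption}

This is weaker than the setting of \citet{xia2026}, where $f_{\bm x}$ has a density and is Lipschitz in $\bm x$ with respect to $W_2$.

\begin{theorem}
\label{theorem2}
Let Assumption~\ref{assumption} hold, let $\nu$ be a Borel probability measure on $\Omega$, and let $c>0$. Then there are fixed-grid networks $\bm g$ and $\bm H$ such that
\[
\int_\Omega W_2^2(f_{\bm x},\hat f_{\bm x})\,\nu(\mathrm{d}\bm x)<c .
\]
They can be chosen so that every $\hat f_{\bm x}$ is supported in $[0,1]^n$ and has a density.
\end{theorem}

The proof is in Appendix~\ref{proof2}. From \citet{xia2026} we keep the idea of letting the first module select a cell of a partition of $\Omega$. In place of their Moser diffeomorphisms and boundary-layer estimates, we approximate a step function in $L^2$. Approximating a stochastic map in $L^2$ to control $W_2$ is a known device; see, for example, \citet[Theorem~1]{korotin2023}.

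\section{Comparison with existing proofs}
\label{section3}

Table~\ref{comparison} lists what each proof of the deterministic result uses and what it delivers.

\begin{table}[htbp]
\centering
\small
\caption{Ingredients and conclusions of three universality proofs for Gaussian KANs with $2d+1$ hidden nodes.}
\label{comparison}
\begin{tabular}{p{2.7cm}p{3.8cm}p{3.6cm}p{3.6cm}}
\toprule
 & \citet{xia2026} & \citet{chiu2026} & This manuscript\\
\midrule
Univariate step & extension, two mollifications, quadrature and tail estimates & theorem of \citet{leshno1993} & Eq.~\eqref{identity} and the Weierstrass theorem\\
\addlinespace
Composition step & moduli of continuity on an enlarged range & uniform continuity of the outer functions & one triangle inequality\\
\addlinespace
Passage from $\cK$ to $C(\Omega)$ & Kolmogorov--Arnold theorem & Kolmogorov--Arnold theorem & Proposition~\ref{dense}\\
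\addlinespace
Scales for universality & tend to zero & one per Gaussian & all equal to $1$\\
\addlinespace
Rate for bounded derivatives & $N^{-1/10}$ & none given & $N^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

The saving over the proof of \citet{chiu2026} can be stated exactly. The standard proof of the theorem of Leshno et al.\ mollifies the activation, shows that some mollification is not a polynomial, and extracts monomials as limits of difference quotients in the scale. It then applies the Weierstrass theorem \citep[Section~3]{pinkus1999}. Our proof keeps only this last step, because by Eq.~\eqref{identity} the Gaussians already are weighted monomials. The Stone--Weierstrass argument is also short, but it multiplies Gaussians and so changes their widths. It therefore does not directly give the shared scales of Eq.~\eqref{network}.

Our construction is an existence proof and is not meant as a training method. It expands in a monomial basis, so the coefficients may be very large, and we claim no bound on them.

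\section{Summary and conclusion}
\label{section4}

We reduced the universal approximation theorem for the hierarchical RBF-KAN to polynomial approximation on an interval through the substitution $s=e^t$. The reduction works with fixed scales and centers, and it improves the convergence estimate for this architecture. We also showed that neither the exact Kolmogorov--Arnold theorem nor Moser's theorem is needed for the deterministic and stochastic universality results.

Two directions seem worth pursuing. One is to determine the best rate when the coefficients in Eq.~\eqref{network} are required to stay bounded. The other is to find the smallest number of hidden nodes for which Proposition~\ref{dense} remains true.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{theorem1}}
\label{proof1}

\emph{Step 1: $\cG$ is dense in $C(I)$ for every compact interval $I$.}
By Eq.~\eqref{identity}, $\cG_N$ consists of the functions $e^{-t^2}P(e^t)$, where $P$ is a polynomial of degree at most $N$. Given $f\in C(I)$, define a continuous function $F$ on the compact interval $\exp(I)$ by $F(e^t)\coloneqq e^{t^2}f(t)$. Then
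\begin{equation}
\big|f(t)-e^{-t^2}P(e^t)\big|=e^{-t^2}\big|F(e^t)-P(e^t)\big|\le\|F-P\|_\infty,
\qquad t\in I.
\label{transfer}
\end{equation}
By the Weierstrass theorem, $P$ can be chosen to make the right-hand side arbitrarily small.

\medskip
\noindent\emph{Step 2: outer functions first, then inner functions.}
Let $\varepsilon\coloneqq c/(4d+2)$. By Step~1, choose $\hat\Phi_q\in\cG$ within $\varepsilon$ of $\Phi_q$ on the compact interval $S_q(\Omega)$. Let $\Lambda>0$ be a common Lipschitz constant of the $\hat\Phi_q$ on $\R$. By Step~1 again, choose $\hat\phi_{q,p}\in\cG$ within $\varepsilon/(d\Lambda)$ of $\phi_{q,p}$ on $[-1,1]$. The fixed-grid network in Eq.~\eqref{fixedgrid} then satisfies, everywhere on $\Omega$,
\[
|u-\hat u|\le\sum_{q=0}^{2d}\Big(\big|\Phi_q(S_q)-\hat\Phi_q(S_q)\big|+\Lambda\big|S_q-\hat S_q\big|\Big)\le(2d+1)\cdot2\varepsilon=c .
\]
This proves the theorem. \qed

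\medskip
\noindent\emph{The Weierstrass theorem.}
For completeness, we recall the proof of \citet{bernstein1912}. Let $F$ be continuous on $[s_0,s_0+L]$. For $s$ in this interval, let $X=s_0+LK/N$, where $K$ is binomial with parameters $N$ and $(s-s_0)/L$. Then $P(s)\coloneqq\E F(X)$ is a polynomial of degree at most $N$. The variable $X$ has mean $s$ and standard deviation at most $h\coloneqq L/(2\sqrt N)$, so
\begin{equation}
|F(s)-P(s)|\le\delta_F(h)\,\E\big[1+|X-s|/h\big]\le2\,\delta_F\Big(\frac{L}{2\sqrt N}\Big)\xrightarrow[N\to\infty]{}0 .
\label{bernstein}
\end{equation}

\section{Proof of Proposition~\ref{dense}}
\label{proof_dense}

The construction below is a form of the basic step in the proofs of the superposition theorem by \citet{kolmogorov1957}, \citet{hedberg1971}, and \citet{kahane1975}. Since we need only density, we apply it once, with no limiting inner functions, Baire category, or infinite series.

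Let $u\in C(\Omega)$, $v\in\cK$, and $\varepsilon>0$, and put $r\coloneqq u-v$. We shall find $\tilde v\in\cK$ with
\begin{equation}
\|u-\tilde v\|_\infty\le\frac{d}{d+1}\|r\|_\infty+2\varepsilon .
\label{contraction}
\end{equation}
Taking the infimum over $v$ and $\varepsilon$ then gives $\operatorname{dist}(u,\cK)\le\frac{d}{d+1}\operatorname{dist}(u,\cK)$, so this distance is zero.

Let $\Phi_q$ and $\phi_{q,p}$ be the components of $v$, and define
\[
S_q^\lambda(\bm z)\coloneqq\sum_{p=1}^d\big(\phi_{q,p}(z_p)+\lambda^pz_p\big).
\]
By uniform continuity on $\Omega\times[0,1]$, there is $h\in(0,1)$ such that
\begin{equation}
|r(\bm x)-r(\bm z)|\le\varepsilon,
\qquad
\big|\Phi_q(S_q^0(\bm x))-\Phi_q(S_q^\lambda(\bm z))\big|\le\frac{\varepsilon}{2d+1}
\label{close}
\end{equation}
for all $q$, all $\lambda\in[0,h]$, and all $\bm x,\bm z\in\Omega$ with $\max_p|x_p-z_p|\le h$.

\medskip
\noindent\emph{Continuous rounding.}
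Let $\Gamma$ be a grid $-1=t_0<\dots<t_m=1$ with spacing at most $h$. In each $[t_{i-1},t_i]$, pick $2d+1$ disjoint open intervals, labeled $0,\ldots,2d$. On $[t_{i-1},t_i]$, let $\rho_q$ rise linearly from $t_{i-1}$ to $t_i$ across the interval labeled $q$, and be constant on either side of it. Then $\rho_q$ is continuous on $[-1,1]$ and $|\rho_q(t)-t|\le h$. For each $t$, we have $\rho_q(t)\notin\Gamma$ for at most one $q$. Hence, for each $\bm x\in\Omega$, at least $d+1$ of the $2d+1$ points
\[
\bm z_q=\bm z_q(\bm x)\coloneqq\big(\rho_q(x_1),\ldots,\rho_q(x_d)\big)
\]
belong to $\Gamma^d$.

\medskip
\noindent\emph{Interpolation of the residual.}
For distinct $\bm z,\bm z'\in\Gamma^d$, the difference $S_q^\lambda(\bm z)-S_q^\lambda(\bm z')$ is a nonconstant polynomial in $\lambda$. Avoiding finitely many roots, fix $\lambda\in[0,h]$ so that every $S_q^\lambda$ is injective on $\Gamma^d$. Piecewise linear interpolation gives continuous $\Psi_q:\R\to\R$ with $|\Psi_q|\le\|r\|_\infty$ and $\Psi_q\circ S_q^\lambda=r$ on $\Gamma^d$. Set
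\[
\tilde v(\bm x)\coloneqq\sum_{q=0}^{2d}\Big(\Phi_q+\frac{\Psi_q}{d+1}\Big)\big(S_q^\lambda(\bm z_q(\bm x))\big).
\]
This function lies in $\cK$, with inner functions $\phi_{q,p}\circ\rho_q+\lambda^p\rho_q$.

Fix $\bm x$, and let $Q$ be a set of exactly $d+1$ indices with $\bm z_q\in\Gamma^d$. Since $u=v+r$,
\[
\begin{aligned}
u(\bm x)-\tilde v(\bm x)
={}&\sum_{q=0}^{2d}\big(\Phi_q(S_q^0(\bm x))-\Phi_q(S_q^\lambda(\bm z_q))\big)\\
&+\frac1{d+1}\sum_{q\in Q}\big(r(\bm x)-r(\bm z_q)\big)
-\frac1{d+1}\sum_{q\notin Q}\Psi_q\big(S_q^\lambda(\bm z_q)\big).
\end{aligned}
\]
By Eq.~\eqref{close}, each of the first two terms is at most $\varepsilon$ in absolute value. The last sum has $d$ summands, each bounded by $\|r\|_\infty$. This gives Eq.~\eqref{contraction}. \qed

\section{Proof of Proposition~\ref{rate}}
\label{proof_rate}

We use Jackson's inequality \citep[Chapter~1]{rivlin1969}: if $F$ is continuous on a compact interval of length $L$ and $N\ge1$, then some polynomial $P$ of degree at most $N$ satisfies $\|F-P\|_\infty\le6\,\delta_F(L/(2N))$.

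Let $f\in C([-1,1])$ with $|f|\le M$, and let $F(e^t)=e^{t^2}f(t)$, so that $L=e-e^{-1}$. The logarithm is $e$-Lipschitz on $[e^{-1},e]$, and $eL/2<4$. On $[-1,1]$, the function $e^{t^2}$ is bounded by $e$ and is $2e$-Lipschitz. Thus, for every $\tau>0$,
\[
\delta_F(L\tau/2)\le e\,\delta_f(4\tau)+8eM\tau\le8e\big(\delta_f(\tau)+M\tau\big).
\]
Taking $\tau=1/N$ and using Eq.~\eqref{transfer}, we obtain $\hat f\in\cG_N$ with
\begin{equation}
|f-\hat f|\le C\big(\delta_f(1/N)+M/N\big)\quad\text{on }[-1,1].
\label{univariate_rate}
\end{equation}

Applying Eq.~\eqref{univariate_rate} to each $\phi_{q,p}$ gives $|S_q-\hat S_q|\le d\eta$, and therefore $|\hat S_q|\le a$ on $\Omega$. Next, apply it to $f(t)=\Phi_q(at)$ and set $\hat\Phi_q(s)\coloneqq\hat f(s/a)$. This is a combination of $N+1$ Gaussians with scale $a$ and centers $aj/2$, so $\hat u=\sum_q\hat\Phi_q(\hat S_q)$ has the form of Eq.~\eqref{network}. On $\Omega$,
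\[
\begin{aligned}
\big|\Phi_q(S_q)-\hat\Phi_q(\hat S_q)\big|
&\le\big|\Phi_q(S_q)-\Phi_q(\hat S_q)\big|+\big|\Phi_q(\hat S_q)-\hat\Phi_q(\hat S_q)\big|\\
&\le\delta_\Phi(d\eta)+C\big(\delta_\Phi(a/N)+M/N\big).
\end{aligned}
\]
Summing over $q$ yields Eq.~\eqref{rate_bound}. In the Lipschitz case, $\eta\le2CM/N$, $a\le(1+2C)dM$, and $\delta_\Phi(h)\le Mh$, which gives the last assertion. \qed

\medskip
Jackson's inequality is used nowhere else. With Eq.~\eqref{bernstein} in its place, the same proof gives the result with $N^{-1/2}$ instead of $1/N$ throughout, which already improves on $N^{-1/10}$.

\section{Proof of Theorem~\ref{theorem2}}
\label{proof2}

We begin with a consequence of Corollary~\ref{col1}.
\begin{itemize}
\item[$(*)$] Let $\mu$ be a Borel probability measure on $[-1,1]^D$. Every Borel map $[-1,1]^D\to[0,1]^{D'}$ is an $L^2(\mu)$ limit of fixed-grid networks that send $[-1,1]^D$ into $(0,1)^{D'}$.
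\end{itemize}
To see this, approximate the map in $L^2(\mu)$ by a continuous one, clip each coordinate to $[\theta,1-\theta]$ for a small $\theta>0$, and apply Corollary~\ref{col1} with accuracy $\theta/2$.

\medskip
\noindent\emph{Step 1: a piecewise constant sampler.}
Fix $\varepsilon>0$ with $16\varepsilon^2<c$. The map $\bm x\mapsto f_{\bm x}$ is uniformly continuous, and rounding to a fine grid moves a law on $[0,1]^n$ arbitrarily little in $W_2$. Hence there are a Borel partition $A_1,\ldots,A_m$ of $\Omega$ and finitely supported laws $\mu_i$ on $[0,1]^n$ with
\[
W_2(f_{\bm x},\mu_i)\le\varepsilon,\qquad\bm x\in A_i .
\]
Each $\mu_i$ is the image of the uniform law under a step function $\bm T_i:(0,1)\to[0,1]^n$. For $\bm z\in[-1,1]^{m\times n}$, set $\bm T(\bm z)\coloneqq\bm T_i(z_{i,1})$, where $i$ is the least index with $z_{i,1}\in(0,1)$. If there is no such index, set $\bm T(\bm z)\coloneqq\bm0$. Define
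\[
Z_{i,k}\coloneqq\mathbb{I}_{A_i}(\bm x)\,w_{i,k},\qquad1\le i\le m,\quad1\le k\le n .
\]
For fixed $\bm x\in A_i$, the vector $\bm T(\bm Z)=\bm T_i(w_{i,1})$ has law $\mu_i$.

\medskip
\noindent\emph{Step 2: outer module first, then inner module.}
Let $\bm x\sim\nu$, and let $\|\cdot\|_{L^2}$ refer to the joint law of $(\bm x,\bm w)$. Apply $(*)$ to $\bm T$ and the law of $\bm Z$ to obtain a network $\bm H_0$ with $\|\bm T(\bm Z)-\bm H_0(\bm Z)\|_{L^2}\le\varepsilon$. Let $\Lambda>0$ be a Lipschitz constant of $\bm H_0$. By $(*)$ again, choose a network $(g_1,\ldots,g_m)$ within $\varepsilon/(\Lambda\sqrt n)$ of $(\mathbb{I}_{A_1},\ldots,\mathbb{I}_{A_m})$ in $L^2(\nu)$. Put $\hat Z_{i,k}\coloneqq g_i(\bm x)w_{i,k}\in(0,1)$. Since $|w_{i,k}|\le1$, we have $\|\bm Z-\hat{\bm Z}\|_{L^2}\le\varepsilon/\Lambda$, and so
\begin{equation}
\|\bm T(\bm Z)-\bm H_0(\hat{\bm Z})\|_{L^2}\le2\varepsilon .
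\label{L2}
\end{equation}

\medskip
\noindent\emph{Step 3: giving the output a density.}
Add the output $g_0(\bm x)\coloneqq B(B(x_1))>0$ to the first module. For $0<\gamma\le\varepsilon/\sqrt n$, set
\[
\hat{\bm y}_{\bm x}\coloneqq\bm H_0(\hat{\bm Z})+\gamma\,\Big(B\big(B(g_0(\bm x)w_{0,k})\big)\Big)_{k=1}^n .
\]
The new term uses one extra hidden node per output. The $n$ new inputs of the second module allow $2n$ extra nodes per output, and $B\in\cG_0$. Thus $\hat{\bm y}_{\bm x}$ has the form of Eq.~\eqref{skan} with fixed-grid modules.

The image of the cube under $\bm H_0$ is a compact subset of $(0,1)^n$, so $\hat{\bm y}_{\bm x}\in[0,1]^n$ once $\gamma$ is small enough. The function $B\circ B$ has a positive derivative on $(0,\infty)$. For fixed $\bm x$, the added vector therefore has independent coordinates with densities. It is also independent of $\bm H_0(\hat{\bm Z})$, so $\hat{\bm y}_{\bm x}$ has a density.

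\medskip
Finally, Step~1 and the triangle inequality give, for each $\bm x$,
\[
W_2(f_{\bm x},\hat f_{\bm x})\le\varepsilon+\big(\E_{\bm w}\|\bm T(\bm Z)-\hat{\bm y}_{\bm x}\|^2\big)^{1/2}.
\]
The left-hand side is continuous in $\bm x$, hence measurable. Taking $L^2(\nu)$ norms and using Eq.~\eqref{L2}, we obtain
\[
\Big(\int_\Omega W_2^2(f_{\bm x},\hat f_{\bm x})\,\nu(\mathrm{d}\bm x)\Big)^{1/2}
\le\varepsilon+2\varepsilon+\gamma\sqrt n\le4\varepsilon<\sqrt c ,
\]
as required. \qed

\end{document}
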